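# Robustness from Data Alone: Replacing Distributionally Robust Optimization with a Small Curated Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with low average error can fail on a small subpopulation or on slightly perturbed inputs. Distributionally Robust Optimization (DRO) responds by changing the training algorithm. Słowik and Bottou asked whether the right training examples could do the same job. We prove that such examples exist and that polynomially many suffice, for two-layer ReLU networks with weight decay and for ReLU networks of any depth with a path-norm penalty. Every DRO problem on a bounded domain, including adversarial robustness, has a polynomial-size training set on which *every* approximate minimizer of the ordinary cost is nearly DRO-optimal. The optimization tolerance is inverse polynomial, the width is arbitrary, and the bounds do not depend on the family of distributions. All but a small fraction of the examples keep their true labels. The rest are relabeled, and this is necessary: with true labels only, even exponentially accurate training can return a non-robust model. For an arbitrary architecture with $p$ parameters, $\tilde O(p)$ examples enforce robustness throughout one basin of the training cost. The proofs rest on drawing calibration constants at random.

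## 1 Introduction

When a learning system fails on a minority group or on an adversarial example, one can blame the data or the algorithm. The distinction has practical weight, because a repaired dataset can be handed to people who run an ordinary training procedure.

Słowik and Bottou [1] related the two views. Under regularity assumptions, a local minimum of a DRO problem is a stationary point of the ordinary cost for some mixture of the distributions involved, or for a limit of mixtures. They then asked whether suitable examples would make adversarial vulnerability disappear.

Stationarity does not settle this. The robust model may be a local maximum of the mixture cost. Even when it is a global minimum, non-robust models may do equally well. The mixture may also involve infinitely many examples. Experiments give little reason for optimism: networks trained on datasets optimized for robustness lose almost all their accuracy under adaptive attacks [2].

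We ask for a small training set that *forces* robustness, in the sense that any model which fits it well enough is robust. Our contributions are:

1. For any architecture, we construct a small training set whose cost has an entire basin of models that agree with the DRO solution, up to $\varepsilon$, on every input (Theorem 1).
2. When the penalty is convex in function space, we extend the guarantee to all approximate minimizers, with the original regularization strength and mostly true labels (Theorem 2).
3. We show that no selection or reweighting of the correctly labeled examples can give this guarantee in general (Theorem 3).

## 2 DRO versus small training sets

Let $f_w$ be a model on an input domain $X$, let $R_P(w)=\mathbb E_{(x,y)\sim P}\,\ell(f_w(x),y)$ be its risk, and let $\Omega(w)\ge0$ be a penalty. Ordinary training minimizes the cost $C_P(w)=R_P(w)+\alpha\Omega(w)$. Given a nonempty family $\mathcal Q$ of distributions and bounded calibration constants $r_P$, DRO solves

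$$\inf_w\ \sup_{P\in\mathcal Q}\ \big(C_P(w)-r_P\big).\tag{1}$$

We state the results here and prove them in the Appendix. The notation $\tilde O$ hides logarithmic factors.

**Arbitrary models.** Let the predictions $f_w(x)\in\mathbb R^q$ and the penalty be continuous in $w\in\mathbb R^p$. Assume that the loss is continuous and that any prediction $y$ can serve as a label, with

$$\ell(s,y)-\ell(y,y)\ \ge\ \tfrac12\|s-y\|^2.\tag{2}$$

This holds for least squares. By Pinsker's inequality, it also holds for cross-entropy when the predictions are probability vectors.

**Definition 1.** A *path* is a family of models indexed by $[0,1]$ along which every prediction varies continuously. The *$\delta$-basin* of $\hat w$ for a cost $C$ consists of the models joined to $\hat w$ by a path on which $C<C(\hat w)+\delta$.

Fix a reference model $w^*$, typically a solution of (1). Fix also $\varepsilon\in(0,1]$ and a positive $B\ge\Omega(w^*)$, and put $\mathcal W=\{w:\Omega(w)\le2B\}$. Let $T\subset X$ be a set of $K$ points such that each $x\in X$ has an $x'\in T$ with $\|f_w(x)-f_w(x')\|\le\varepsilon/8$ for all $w\in\mathcal W$. For digital images or text one can take $T=X$. Set

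$$\tau=\frac{\varepsilon}{4\log(4K)},\qquad N=\lceil55(H+1)\rceil,\tag{3}$$

where $e^H$ balls of radius $\tau$ suffice to cover $\{f_w:w\in\mathcal W\}$ in the norm $\max_{x\in T}\|f(x)\|$.

**Theorem 1 (Any model).** *There are a model $\hat w$ and $N$ examples $(x_i,y_i)$, with $x_i\in X$ and $\|y_i-f_{w^*}(x_i)\|\le\varepsilon$, such that the following holds for*

$$C(w)=\frac1N\sum_{i=1}^N\ell(f_w(x_i),y_i)+\frac{\tau^2}{4NB}\,\Omega(w),\qquad\delta=\frac{\varepsilon\tau^2}{4N^2}.$$

*Every $w$ in the $\delta$-basin of $\hat w$ satisfies*

$$\sup_{x\in X}\|f_w(x)-f_{w^*}(x)\|\le\varepsilon\qquad\text{and}\qquad\Omega(w)\le\Omega(w^*)+\varepsilon B.$$

*If $\Omega$ is coercive, this basin contains a local minimum of $C$.*

We call these examples *anchors*. If the loss is $G$-Lipschitz on the predictions involved, every model in the basin has a DRO objective at most $(G+\alpha B)\varepsilon$ above that of $w^*$, for all families and calibrations at once.

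For weight decay, $\Omega(w)=\|w\|^2$, there are two useful bounds on $N$.

- If the predictions are $\Lambda$-Lipschitz in $w$ on $\mathcal W$, a volume bound gives $H\le p\log(1+2\Lambda\sqrt{2B}/\tau)$. Thus $N=\tilde O(p)$, and the domain enters only through $\log\log K$. This is optimal up to the logarithm. Indeed, for a linear model on the $p$ basis vectors with $w^*=(1,\dots,1)$, the weight of any omitted vector decays to zero.
- For bias-free ReLU networks of depth $L$ with scalar output and inputs in the unit ball of $\mathbb R^d$, we get $N=\tilde O(L\Pi^2d^4/\varepsilon^2)$ at every width. Here $\Pi=\max\{1,(2B/L)^{L/2}\}$.

**Convex penalties.** Theorem 1 covers all approximate minimizers whenever the relevant sublevel set is joined by paths. The following two learners have convex sublevel sets in function space:

- two-layer ReLU networks with weight decay, $\Omega(w)=\frac12\|w\|^2$, for which we put $A=2$;
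- depth-$L$ ReLU networks penalized by the path norm, for which we put $A=2\sqrt{L+1+\log d}$. The path norm sums, over all input-output paths, the product of the absolute weights.

Both have scalar output, and biases are represented by a constant input coordinate. Infima range over all widths. The loss is the squared loss with labels in $Y=[-1,1]$, or the logistic loss with labels in $Y=\{\pm1\}$.

**Theorem 2 (Convex penalties).** *Let $X$ be a compact subset of the unit ball of $\mathbb R^d$, and let $\mathcal Q$ be any family of distributions on $X\times Y$. Let $\alpha,\varepsilon\in(0,1]$ and $0<\eta\le\varepsilon/8$. For either learner there are a finite mixture $P_{\rm mix}$ of members of $\mathcal Q$, a distribution $P_{\rm anc}$ of examples on at most $N$ inputs, and $\delta>0$, with*

$$N=\tilde O\!\left(\frac{A^2d^4}{\alpha^4\varepsilon^2}\right),\qquad\frac1\delta=\tilde O\!\left(\frac{N^2d^2}{\eta\,\alpha^4\varepsilon^2}\right),$$

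*such that $\mu=(1-\eta)P_{\rm mix}+\eta P_{\rm anc}$ has two properties.*

1. *Every network with $C_\mu(w)<\inf C_\mu+\delta$ is within $\varepsilon$ of the optimal value of (1).*
2. *Draw $n=O\big((A^2+\log(2/\beta))/(\alpha^4\delta^2)\big)$ independent examples from $\mu$. With probability at least $1-\beta$, every network whose unweighted empirical cost is within $\delta/4$ of its infimum is within $\varepsilon$ of the optimal value of (1).*

The anchor inputs are points of $X$ multiplied by $\alpha/2$, and for the logistic loss they carry soft labels. For two-layer networks, width $n+1$ already attains the empirical infimum, by Carathéodory's theorem. The number of examples, the width and the inverse precision are therefore all polynomial.

The mixtures of [1] contain no relabeled examples. The next result shows that such examples cannot be dropped.

**Theorem 3 (True labels are not enough).** *Consider two-layer networks with weight decay and squared loss, and let $d>40$. There are a finite subset $X$ of the unit ball and a network $f^*:X\to[0,1]$ of penalty at most $2\sqrt d$ with the following property. For every $\alpha>0$ and every distribution $\mu$ on the examples $(x,f^*(x))$, $x\in X$, some network $g$ satisfies*

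$$C_\mu(g)\le\inf C_\mu+7e^{-(d-1)/415}\qquad\text{and}\qquad\max_{x\in X}|g(x)-f^*(x)|>\tfrac18.$$

Let $\mathcal Q$ consist of the point masses on these examples, with $r_P=0$ and $\alpha=1/d$. The DRO value is then at most $2/\sqrt d$, whereas $g$ has worst-case loss above $1/64$. Shrinking a correctly labeled example does not help, since by homogeneity this only lowers its weight.

## 3 Random calibration

In [1], calibration constants describe which differences in performance are acceptable. We use them for a second purpose. Treat each input $x\in T$ as a subpopulation, and allow the model to deviate from $w^*$ by $b_x$ there.

Suppose the current training set admits a low-cost model that exceeds this tolerance somewhere. The obvious repair is to add the offending input with its correct label. In the example behind Theorem 3, the error then moves to another of exponentially many inputs.

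Algorithm 1 instead adds a label that is wrong by exactly the permitted amount. The model must now use some of its capacity to keep making this harmless error.

> **Algorithm 1: Anchoring.**
>
> **Input:** reference model $w^*$, base cost $J$, tolerances $b_x$, weight $\lambda$, height $\delta$.
>
> 1. Set $\hat w\leftarrow w^*$ and $C\leftarrow J$.
> 2. While the $\delta$-basin of $\hat w$ contains a model that exceeds the tolerance of an unanchored input:
>    - Follow a path in the basin toward it. Stop at the first model $w$ whose deviation at some unanchored $x$ equals $b_x$.
>    - Add the example $(x,f_w(x))$ to $C$ with weight $\lambda$, and set $\hat w\leftarrow w$.
> 3. Return the added examples and $\hat w$.

After $t$ rounds, the current model nearly respects all tolerances and nearly saturates $t$ of them. With equal tolerances this puts no useful limit on $t$, because a constant shift saturates them all.

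We therefore subtract independent exponential variables from the tolerances. Given that a fixed model comes close to a tolerance, it clearly violates that tolerance with constant probability. Coming close $t$ times without a violation has probability exponentially small in $t$. A union bound over $e^H$ models then stops the algorithm after $O(H+1)$ rounds.

## 4 Consequences for data curation

> **Inset 1: What the theorems say about building a robust dataset.**
>
> 1. Check that the dataset excludes bad models. It is not enough that a good model minimizes its cost.
> 2. Allow a few labels to change. Reweighting can fail, and so can copying the exact outputs of a robust teacher on the data domain.
> 3. Record the model class and the penalty with the dataset, because the anchors depend on both.

These are existence results. The construction starts from a DRO solution, as does the mixture in [1], and each round searches an exponentially large set. We do not prove that gradient descent reaches the required tolerance quickly, and the polynomial exponents are too large for direct use.

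## 5 Curated data for adversarial examples

Let $\Phi$ be a set of measurable perturbations with values in $X$, and let $P_\varphi$ be the law of an example perturbed by $\varphi\in\Phi$. With $\mathcal Q=\{P_\varphi:\varphi\in\Phi\}$ and $r_P=0$, problem (1) is adversarial training.

Theorem 2 thus answers the question of [1] positively for the two learners above. Ordinary training on one fixed dataset of polynomial size matches the optimal adversarial objective up to $\varepsilon$. The size bound is the same for a norm ball and for an arbitrarily complicated perceptual criterion.

Theorem 1 also controls accuracy. Suppose that, throughout the perturbation set of an example, $w^*$ gives the true class a probability more than $2\varepsilon$ above every other class. Then every model in the basin classifies this whole set correctly. The guarantee therefore holds against all attacks, including adaptive ones.

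## 6 Related work

**DRO and mixtures.** Thudi and Maddison [3] prove a global equivalence for finite families and exact minimization over all bounded functions. Elenter, Chamon and Ribeiro [4] control Lagrangian minimizers of parametrized models. Their bound grows with the number of constraints and assumes linearly independent constraint gradients. Theorem 2 allows arbitrary infinite families, finite samples and inexact training together.

**Robust datasets.** Ilyas et al. [5], Tsilivis, Su and Kempe [2], and Wu et al. [6] build such datasets numerically, and [2] also optimizes the labels. Rajput et al. [7] study when augmentation forces a margin, for linear classifiers and for classifiers that respect small convex hulls. Montasser, Hanneke and Srebro [8] obtain robustness from ordinary training, but return a majority vote of models trained on different datasets.

**Teaching and certificates.** Identifying a concept from correct labels can require almost the whole domain [9]. The closest result to our construction is the real majority-certificates lemma of Aaronson and Drucker [10]. It approximates any function in a class of small fat-shattering dimension by an *average* of functions, each stably determined by few values. Proposition 1 below, with $J=0$, shows that a single such function suffices when the class is convex. This is why one dataset and one model are enough.

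**Techniques.** Memoryless perturbations have been used to control near-ties in online learning [11] and graph decomposition [12]. Kelner and Spielman [13] apply them to the right-hand sides of linear programs. Walking until a constraint becomes tight and then freezing it is familiar from discrepancy theory [14]. Our contribution combines these ideas with a covering argument to bound the tight constraints of all feasible models simultaneously.

## 7 Conclusion

For two standard regularized learners, any guarantee achieved by DRO can be nearly matched by ordinary training on a polynomial-size dataset. Remixing the data does not force this outcome, but adding a few relabeled examples does.

For deeper networks with weight decay, we prove the guarantee only within one basin, and other basins may contain non-robust minimizers. Whether suitable anchors can remove those basins remains open, as does the problem of finding anchors efficiently.

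## A Theoretical Appendix

**Notation and standard facts.** Write $\sigma(t)=\max\{t,0\}$. A class of real functions has *Rademacher constant* $A$ if, for every $n$ and all $x_1,\dots,x_n$ in the unit ball,

$$\mathbb E\sup_f\frac1n\sum_i\xi_if(x_i)\le\frac A{\sqrt n},$$

where the $\xi_i$ are independent uniform signs. Such a class has fat-shattering dimension at most $(A/s)^2$ at scale $s$, since the left side is at least $s$ on an $s$-shattered set. We use three published results.

- **(F1)** A $[-1,1]$-valued class with fat-shattering dimension $D$ at scale $\tau/4$, where $\tau\le1/2$, has a sup-norm $\tau$-cover on any $K$ points of log-cardinality $O((1+D)\log^2(2K/\tau))$ [15]. A Rademacher constant $A\ge1$ therefore gives $H=O(A^2\tau^{-2}\log^2(2K/\tau))$.
- **(F2)** Depth-$L$ ReLU networks whose Frobenius norms have product at most one have Rademacher constant $1+\sqrt{2L\log2}$. If instead the incoming weights of every unit have $\ell_1$ norm at most one, the constant is $2\sqrt{L+1+\log d}$ [16]. Every network of path norm at most one can be rescaled to the latter form [17].
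- **(F3)** If finitely many real convex functions on a convex set have pointwise maximum at least $c$, then some convex combination of them is at least $c$ everywhere on that set [18].

### A.1 Random calibration constants leave few tight constraints

**Lemma 1.** *Let $|T|=K$, let $\tau$ and $N$ be as in (3), and let $\mathcal V\subset\mathbb R^T$ be covered by at most $e^H$ sup-norm balls of radius $\tau$. There is $b\in[\varepsilon/4,\varepsilon/2]^T$ such that every $v\in\mathcal V$ with $v_x\le b_x+\tau$ for all $x$ has fewer than $N$ coordinates with $v_x\ge b_x-\tau$.*

*Proof.* Put $b_x=\varepsilon/2-\tau E_x$, where the $E_x$ are independent exponential variables of mean one. The probability that some $b_x$ is below $\varepsilon/4$ is at most $Ke^{-\log(4K)}=1/4$.

Fix a center $c$ of the cover. Call $x$ *close* if $c_x\ge b_x-2\tau$, and *violated* if $c_x>b_x+2\tau$. With $a_x=(\varepsilon/2-c_x)/\tau-2$, these are the events $E_x\ge a_x$ and $E_x>a_x+4$. Whatever the sign of $a_x$,

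$$\Pr(x\text{ violated}\mid x\text{ close})\ge e^{-4}>1/55.$$

The $E_x$ remain independent when we condition on the set of close coordinates. Hence the probability that $c$ has at least $N$ close coordinates and no violated one is at most $e^{-N/55}\le e^{-H-1}$.

Since $1/4+e^{-1}<1$, some $b\in[\varepsilon/4,\varepsilon/2]^T$ avoids this event for every center. Let $v$ be as in the statement and let $c$ be a center within $\tau$ of it. Then $c$ has no violated coordinate, and each $x$ with $v_x\ge b_x-\tau$ is close. There are thus fewer than $N$ such $x$. ∎

### A.2 A few anchors confine a whole basin

The next statement applies to any set of models. We write $F_w(x)$ for the predictions and $D(s,y)=\ell(s,y)-\ell(y,y)$, and we assume (2).

**Proposition 1.** *Let $|T|=K$, and let $\tau,N$ be as in (3), where the predictions on $T$ of a set $\mathcal W$ of models are covered by $e^H$ balls of radius $\tau$. Let $\lambda>0$, $\gamma=\lambda\tau^2/4$ and $0<\delta\le\gamma/N$. Suppose that a cost $J$ and a model $w^*$ satisfy*

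$$J(w^*)\le\inf J+\gamma,\qquad\{w:J(w)\le J(w^*)+\gamma\}\subset\mathcal W.\tag{4}$$

*Then there are $\hat w\in\mathcal W$ and $N$ anchors $(x_i,y_i)$, with $x_i\in T$, such that every $w$ in the $\delta$-basin of $\hat w$ for the cost*

$$C(w)=J(w)+\lambda\sum_{i=1}^ND(F_w(x_i),y_i)$$

*satisfies*

$$\max_{x\in T}\|F_w(x)-F_{w^*}(x)\|\le\tfrac34\varepsilon,\qquad J(w)\le J(w^*)+N\delta.\tag{5}$$

*Each $y_i$ is the prediction at $x_i$ of a member of $\mathcal W$, and lies within $\frac34\varepsilon$ of $F_{w^*}(x_i)$.*

*Proof.* Put $v_x(w)=\|F_w(x)-F_{w^*}(x)\|$. The map from predictions to $v$ is 1-Lipschitz, so Lemma 1 applies to $\mathcal V=\{v(w):w\in\mathcal W\}$. Let $b$ be the resulting tolerances.

We follow Algorithm 1. At round $t$ we have a model $w_t$, anchors $(x_i,y_i)_{i\le t}$ and the cost $C_t(w)=J(w)+\lambda\sum_{i\le t}D(F_w(x_i),y_i)$. We maintain three properties:

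- **(a)** $C_t(w_t)\le J(w^*)+t\delta$;
- **(b)** the $x_i$ are distinct, and $\|y_i-F_{w^*}(x_i)\|=b_{x_i}$;
- **(c)** $v_x(w_t)\le b_x$ for every unanchored $x\in T$.

They hold at $t=0$ with $w_0=w^*$.

*Low cost keeps the anchors tight.* Suppose that $C_t(w)\le J(w^*)+N\delta$. Since $J\le C_t$ and $N\delta\le\gamma$, assumption (4) gives $w\in\mathcal W$. By (2) and (4), each $i\le t$ also satisfies

$$\frac\lambda2\|F_w(x_i)-y_i\|^2\le C_t(w)-\inf J\le2\gamma=\frac\lambda2\tau^2.$$

Together with (b), this yields

$$|v_{x_i}(w)-b_{x_i}|\le\tau\qquad(i\le t).\tag{6}$$

*Round $N$ is never reached.* Otherwise (a), (c) and (6) would show that $w_N\in\mathcal W$, that $v_x(w_N)\le b_x+\tau$ for all $x$, and that $v_x(w_N)\ge b_x-\tau$ at $N$ distinct points. This contradicts Lemma 1.

*One round.* Let $t<N$. Every $w$ in the $\delta$-basin of $w_t$ for $C_t$ satisfies

$$C_t(w)<J(w^*)+(t+1)\delta\le J(w^*)+N\delta.\tag{7}$$

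Suppose that one such model has $v_x>b_x$ at an unanchored $x$. Along a path in the basin from $w_t$ to this model, the quantity

$$\max_{x\text{ unanchored}}(v_x-b_x)$$

is continuous. It is nonpositive at the start by (c), and positive at the end. Let $w_{t+1}$ be the first point where it vanishes, let $x_{t+1}$ attain the maximum there, and set $y_{t+1}=F_{w_{t+1}}(x_{t+1})$.

Properties (b) and (c) hold at round $t+1$ by construction. The new anchor contributes zero at $w_{t+1}$, so $C_{t+1}(w_{t+1})=C_t(w_{t+1})$. Then (7) gives (a), and also $w_{t+1}\in\mathcal W$.

*Termination.* The process therefore stops at some $t<N$. Put $\hat w=w_t$. Every $w$ in its basin has $v_x(w)\le b_x$ at the unanchored points, and $v_x(w)\le b_x+\tau$ at the anchors by (6) and (7). Since $b_x\le\varepsilon/2$ and $\tau\le\varepsilon/4$, the first part of (5) follows. The second part follows from (7).

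Finally, add $N-t$ copies of $(x,F_{\hat w}(x))$ for any $x\in T$. This leaves the cost at $\hat w$ unchanged and does not lower it elsewhere, so the basin can only shrink. ∎

*Proof of Theorem 1.* Apply Proposition 1 with

$$F_w=f_w,\qquad\lambda=\frac1N,\qquad\gamma=\frac{\tau^2}{4N},\qquad J=\frac\gamma B\,\Omega,\qquad\delta=\frac{\varepsilon\gamma}N.$$

Condition (4) holds because $J\ge0$ and $J(w^*)\le\gamma$. The costs in the proposition and the theorem differ by a constant, so they have the same basins.

The second part of (5) reads $\Omega(w)\le\Omega(w^*)+\varepsilon B$. In particular $w$ and $w^*$ both lie in $\mathcal W$, so passing from $T$ to $X$ adds at most $2\cdot\varepsilon/8$ to the first part.

If $\Omega$ is coercive, the connected component of $\hat w$ in the open set $\{C<C(\hat w)+\delta\}$ is bounded and lies in the basin. On its boundary $C$ equals $C(\hat w)+\delta$. The minimum of $C$ over its closure is therefore attained inside it, at a local minimum. ∎

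For the width-independent bound stated after Theorem 1, note that on $\mathcal W$ the product of the Frobenius norms is at most $\Pi$, by the inequality of arithmetic and geometric means. The networks are thus $\Pi$-Lipschitz, and one can take $\log K=O(d\log(2\Pi/\varepsilon))$. Now apply (F1) and (F2) to $f_w/\Pi$.

### A.3 With a convex penalty, every approximate minimizer solves DRO

For either learner, let $\Omega(f)$ be the infimum of the penalties of the networks computing $f$. For two layers, balancing the weights of each neuron gives

$$\Omega(f)=\inf\Big\{\sum_j|c_j|\,\|a_j\|\ :\ f=\sum_jc_j\,\sigma(\langle a_j,\cdot\rangle)\Big\}.\tag{8}$$

Scaling the output layer and placing networks side by side show that $\Omega$ is a seminorm for both learners. Every $f$ is positively homogeneous and $\Omega(f)$-Lipschitz. The ball $\{\Omega\le1\}$ has Rademacher constant $A$, by the contraction inequality for two layers and by (F2) for the path norm.

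*Proof of Theorem 2.* We work with functions until Step 5. Put $B=2/\alpha$ and, in this proof, $\mathcal W=\{f:\Omega(f)\le B\}$. Members of $\mathcal W$ are bounded by $B$ on the unit ball. On $[-B,B]$ both losses are $G$-Lipschitz with $G=3B$. The zero function has risk at most one under every distribution with labels in $Y$.

*Step 1: parameters.* Let $\psi$ be the identity for the squared loss and the sigmoid for the logistic loss. Define

$$F_f(x)=\psi(f(x/B))=\psi(f(x)/B).$$

We realize an anchor $(x,y)$ as an example with input $x/B$. For the squared loss its label is $y$. For the logistic loss its label is $+1$ with probability $y$ and $-1$ otherwise. Its expected loss is a constant plus $D(F_f(x),y)$, where $D$ is the squared difference or the binary Kullback-Leibler divergence. Both satisfy (2).

Since $\psi'\ge1/6$ on $[-1,1]$,

$$|f(x)-g(x)|\le6B\,|F_f(x)-F_g(x)|\qquad(f,g\in\mathcal W,\ x\in X).\tag{9}$$

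Put $\varepsilon_0=\varepsilon/(64GB)$, and let $T\subset X$ be an $(\varepsilon_0/2)$-net with $K\le(5/\varepsilon_0)^d$ points. Define $\tau$ and $N$ by (3) with $\varepsilon_0$ in place of $\varepsilon$. As $\psi$ is 1-Lipschitz, (F1) gives $N=\tilde O(A^2d^4/\varepsilon_0^2)$. Set

$$\lambda=\eta/N,\qquad\gamma=\lambda\tau^2/4,\qquad\delta=\gamma/N.$$

These values satisfy the stated bounds, and $\delta\le\gamma\le\varepsilon/32$.

*Step 2: the mixture.* For $a\ge\alpha$, write

$$U_a(f)=\sup_{P\in\mathcal Q}\big(R_P(f)-r_P\big)+a\,\Omega(f),\qquad V_a=\inf U_a.$$

Outside $\mathcal W$ we have $U_a(f)>U_a(0)+1$, so the infimum may be restricted to $\mathcal W$. With $\alpha'=\alpha/(1-\eta)$, it follows that

$$V_{\alpha'}\le V_\alpha+(\alpha'-\alpha)B\le V_\alpha+3\eta.\tag{10}$$

Choose $f^*\in\mathcal W$ with $U_{\alpha'}(f^*)\le V_{\alpha'}+\gamma/2$.

By the Arzelà-Ascoli theorem, $\mathcal W$ is totally bounded in the sup norm on $X$. All the risks $R_P$ are $G$-Lipschitz on $\mathcal W$ in this norm. Choosing a nearly worst distribution for each member of a sufficiently fine net gives $P_1,\dots,P_m\in\mathcal Q$ such that the convex functions $h_j=R_{P_j}-r_{P_j}+\alpha'\Omega$ satisfy

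$$\max_jh_j\ge U_{\alpha'}-\gamma/2\ge V_{\alpha'}-\gamma/2\quad\text{on }\mathcal W.$$

By (F3), some convex combination $\sum_j\pi_jh_j$ is at least $V_{\alpha'}-\gamma/2$ on $\mathcal W$. At $f^*$ it is at most $V_{\alpha'}+\gamma/2$. Define

$$P_{\rm mix}=\sum_j\pi_jP_j,\qquad J=(1-\eta)R_{P_{\rm mix}}+\alpha\Omega.$$

Up to an additive constant, $J$ equals $(1-\eta)\sum_j\pi_jh_j$. Hence $J(f^*)\le\inf_{\mathcal W}J+\gamma$. Moreover $J(0)\le1$, while $J>2$ outside $\mathcal W$. Both conditions in (4) follow.

*Step 3: the anchors.* Apply Proposition 1 with accuracy $\varepsilon_0$ to obtain $\hat f$ and $N$ anchors. Their labels are predictions of members of $\mathcal W$, so the corresponding examples have labels in $Y$. Let $P_{\rm anc}$ give each anchor weight $1/N$. Then $C_\mu$ differs from the cost of the proposition by a constant.

Since $C_\mu$ is convex, every $f$ satisfying

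$$C_\mu(f)<C_\mu(\hat f)+\delta\tag{11}$$

is joined to $\hat f$ by a segment on which (11) holds. Such an $f$ lies in the basin. It therefore satisfies (5) and belongs to $\mathcal W$.

*Step 4: robustness.* For such an $f$, inequality (9) and the choice of $T$ give

$$\sup_X|f-f^*|\le6B\cdot\tfrac34\varepsilon_0+2B\cdot\tfrac12\varepsilon_0\le\frac\varepsilon{8G}.$$

The risks of $f$ and $f^*$ thus differ by at most $\varepsilon/8$ under every distribution on $X\times Y$. From $J(f)\le J(f^*)+\gamma$ we get $\alpha\Omega(f)\le\alpha\Omega(f^*)+\varepsilon/8+\gamma$. Using (10) and $\eta\le\varepsilon/8$,

$$U_\alpha(f)\le U_{\alpha'}(f^*)+\tfrac14\varepsilon+\gamma\le V_\alpha+\tfrac58\varepsilon+2\gamma\le V_\alpha+\varepsilon-\delta.\tag{12}$$

*Step 5: networks and samples.* If $C_\mu(w)<\inf C_\mu+\delta$, then $f_w$ satisfies (11). Also

$$\alpha\Omega(w)-\alpha\Omega(f_w)=C_\mu(w)-C_\mu(f_w)<\delta.$$

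With (12), this proves the first claim.

For the second claim, let $\widehat C$ be the empirical cost. By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-\beta$,

$$\sup_{\mathcal W}|\widehat C-C_\mu|=O\!\left(GB\,\frac{A+\sqrt{\log(2/\beta)}}{\sqrt n}\right).$$

For the stated $n$, this is at most $\delta/4$. Suppose that $\widehat C(w)\le\inf\widehat C+\delta/4$. Comparison with the zero function gives $f_w\in\mathcal W$, and so

$$C_\mu(f_w)\le\widehat C(f_w)+\tfrac14\delta\le\widehat C(\hat f)+\tfrac12\delta\le C_\mu(\hat f)+\tfrac34\delta.$$

Thus (11) holds. As before, $\alpha\Omega(w)-\alpha\Omega(f_w)\le\delta/4$, and (12) completes the proof. ∎

### A.4 Correct labels leave room for a non-robust model

*Proof of Theorem 3.* Let $k=d-1\ge40$, and let $e_0,\dots,e_k$ be the standard basis. The set $X$ consists of the *core points* $e_0,\pm e_1,\dots,\pm e_k$ and the points

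$$x_s=\frac1k\sum_{i=1}^ks_ie_i-\frac34e_0,\qquad s\in\{\pm1\}^k.$$

All lie in the unit ball. With $\xi$ uniform on $\{\pm1\}^k$, define

$$f^*(x)=\mathbb E_\xi\,\sigma\Big(\Big\langle e_0+2\sum_i\xi_ie_i,\ x\Big\rangle\Big).$$

This network has penalty at most $\sqrt{4k+1}\le2\sqrt d$ and equals one on the core. Hoeffding's inequality gives

$$0\le f^*(x_s)\le\tfrac54e^{-9k/128}<\tfrac1{10}.\tag{13}$$

Fix $\mu$ and $\alpha$. Let $f=\sum_jc_j\sigma(\langle a_j,\cdot\rangle)$ be a network whose cost is within $e^{-k/415}$ of the infimum. If $f$ errs by more than $1/8$ on the core, take $g=f$. Otherwise, the values $v_0=f(e_0)$ and $v_i^\pm=f(\pm e_i)$ lie in $[7/8,9/8]$. Put

$$u_i=v_i^++v_i^-\in[\tfrac74,\tfrac94],\qquad m_i=\frac{v_i^+-v_i^-}{u_i},\qquad\phi_\xi(x)=\sigma\Big(\Big\langle v_0e_0+\sum_i\xi_iu_ie_i,\ x\Big\rangle\Big).$$

Note that $|u_im_i|\le1/4$ and $|m_i|\le1/7$.

*Many networks match $f$ on the core.* We have $u_i\le\sum_j|c_j||a_{ji}|$ and $v_0\le\sum_j|c_j||a_{j0}|$. The triangle inequality gives

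$$\|(v_0,u_1,\dots,u_k)\|\le\sum_j|c_j|\,\|a_j\|.$$

By (8), every average of the neurons $\phi_\xi$ can be realized with penalty at most that of $f$. If the signs are averaged with means $m_i$, the result equals $v_0$ at $e_0$ and $u_i(1\pm m_i)/2=v_i^\pm$ at $\pm e_i$.

Let $\pi$ be the product distribution on signs with means $2m_i$. For $t\in\{\pm1\}^k$, set

$$g_t=\tfrac14\phi_t+\tfrac14\phi_{-t}+\tfrac12\,\mathbb E_{\xi\sim\pi}\phi_\xi.$$

Each $g_t$ agrees with $f$ on the core and has no larger penalty.

*Each of them fails somewhere.* We have

$$g_t(x_t)\ge\frac14\Big(\frac74-\frac{27}{32}\Big)=\frac{29}{128}.$$

By (13), the error of $g_t$ at $x_t$ exceeds $1/8$.

*One of them has nearly optimal cost.* For every $s$,

$$\phi_\xi(x_s)=\sigma\Big(\frac1k\sum_iu_i\xi_is_i-\frac34v_0\Big)\in[0,2].$$

Whether $\xi$ is uniform or follows $\pi$, the average inside has mean at most $1/2$, whereas $\frac34v_0\ge\frac{21}{32}$. Hoeffding's inequality gives

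$$\Pr\big(\phi_\xi(x_s)>0\big)\le\exp\!\Big(-\frac{k\,(5/32)^2}{2\,(9/4)^2}\Big)\le e^{-k/415}.$$

For uniform $t$, it follows that $\mathbb E_t\,g_t(x_s)^2\le2\,\mathbb E_t\,g_t(x_s)\le4e^{-k/415}$. Both $g_t(x_s)$ and $f^*(x_s)$ are nonnegative, so (13) yields

$$\mathbb E_t\big(g_t(x_s)-f^*(x_s)\big)^2\le6e^{-k/415}.$$

Averaging over $\mu$ gives $\mathbb E_t\,C_\mu(g_t)\le C_\mu(f)+6e^{-k/415}$. Some $g_t$ is therefore within $7e^{-k/415}$ of the infimum. The argument uses only that the weights of $\mu$ sum to at most one, so it also covers shrunken copies of the examples. ∎
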